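# The price of slicing: which interactions can a fused Kendall filter detect?

Claude

*Autonomous unpublished manuscript*

The fused interaction filter of Chamlal, Benzmane and Ouaderhman ranks pairs of features by comparing Kendall's tau across $3,\dots,\lceil\log n\rceil$ quantile slices of the response. Its sure screening theorem assumes that true pairs have large scores. We determine when the regression model makes this so. With Gaussian noise, the filter retains every interaction of strength at least $n^{-c/\log\log n}$, without heredity or sparsity. This order is sharp: no pairwise statistic built on these slices can screen surely at strength $n^{-C/\log\log n}$. Fusion is essential, because a single partition can give score zero to an interaction of constant strength. Polynomially small interactions can be missed even when all features are independent and normal. A variant that scans all two-slice partitions detects strength $\sqrt{\log(np)/n}$.

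Keywords: *interaction screening; slicing; fusion; Kendall's tau; sure screening; lower bounds.*

2010 MSC: 62G08, 62G20, 62H20

## 1. Introduction

Feature screening aims at a short list of candidate effects that contains all true ones with probability tending to one [1]. For interactions, the methods of [2–4] use the numerical values of the data. The Kendall interaction filter [5], designed for classification, uses only ranks and needs no heredity assumption. Chamlal, Benzmane and Ouaderhman [6] combined it with slicing and fusion [7, 8] to treat the model

$$Y=Q+\varepsilon,\qquad Q=a_0+\sum_{j}a_jX_j+\sum_{j<k}b_{jk}X_jX_k. \tag{1}$$

Their theorem requires every relevant pair to have a population score of order at least $n^{-r}$, with $r<1/2$. It does not relate that score to $b_{jk}$, so it leaves open whether the filter finds the interactions of model (1). The theorems of [5, 7] make the same kind of assumption. Sliced or rank scores have been linked to regression parameters under extra structure, such as a Gaussian copula for the feature and the response [7, Lemmas 2–3] or conditions on the shape of their joint law [9, 10]. To our knowledge, no such link is known for Kendall interaction filters, and the advantage of fusion in screening has been supported only by simulation.

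We measure an interaction by a number $\beta_{jk}$, which is an explicit multiple of $b_{jk}$ when the features are independent. Our results are as follows.

- **Guarantee.** The fused filter retains all pairs with $|\beta_{jk}|\ge n^{-c/\log\log n}$ (Theorem 1). The noise is Gaussian. The features may be arbitrary if $Q$ is sub-Gaussian, and Gaussian designs with quadratic $Q$ are also covered.
- **Sharpness.** In a model of the form (1), every sliced filter misses a pair with $\beta_{jk}\ge n^{-C/\log\log n}$ (Theorem 3). The fused filter is therefore optimal among sliced filters, up to the constant in the exponent.
- **Fusion.** No single quantile partition has such a guarantee (Theorem 4).
- **Normal features.** No polynomial lower bound on $|b_{jk}|$ implies the score assumption of [6], even for independent normal features (Theorem 5).
- **Remedy.** Varying the cut point of a two-slice partition removes the loss (Theorem 2).

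The proofs draw on several known ideas. Kendall's tau on a slice averages a two-point kernel, as noted in [11]. Interpolation and three-circle bounds are standard tools of analytic continuation [12]. Our counterexamples are related to moment matching for Gaussian mixtures [13]. The remedy applies cumulative slicing [14, 15].

Section 2 defines the filters, proves the guarantees and sets up three test scenarios. Section 3 analyzes these scenarios, and Section 4 concludes.

## 2. Method

### 2.1. Motivation

Primes on random variables denote an independent copy. Put $s_j=\operatorname{sgn}(X_j-X_j')$. For a pair $j<k$ and an interval $A$, let

$$\tau=\mathbb E[s_js_k],\qquad \tau_A=\mathbb E[s_js_k\mid Y\in A,\ Y'\in A].$$

For continuous features these are the Kendall coefficients of [5, 6]. We define the **strength** of the pair as

$$\beta_{jk}=\operatorname{Cov}(s_js_k,\,Y).$$

If the features are independent and integrable, every term of (1) except $b_{jk}X_jX_k$ is uncorrelated with $s_js_k$. Hence

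$$\beta_{jk}=\gamma_j\gamma_k\,b_{jk},\qquad \gamma_j=\tfrac12\mathbb E|X_j-X_j'|. \tag{2}$$

Thus $\beta_{jk}=b_{jk}/\pi$ for standard normal features, and $\beta_{jk}=b_{jk}/4$ for uniform signs.

For dependent features, $\beta_{jk}$ is a marginal strength, and no pairwise method can be guaranteed to see $b_{jk}$ itself. For example, take Gaussian features with correlations $\rho^{|j-k|}$ and $Q=(X_1-\rho X_2)(X_4-\rho X_3)$. Then $b_{23}=\rho^2$, but $(X_2,X_3)$ is independent of $Y$.

### 2.2. The fused filter

Let $A_{g,1},\dots,A_{g,g}$ be the slices of a continuous response $Y$ cut at its quantiles of levels $1/g,\dots,(g-1)/g$. The single-partition score and the fused score are

$$\omega_{jk}(g)=\frac1g\sum_{s=1}^g|\tau_{A_{g,s}}-\tau|,\qquad f_{jk}(G)=\sum_{g=3}^G\omega_{jk}(g).$$

The filter of [6] uses $f_{jk}=f_{jk}(G_n)$ with $G_n=\lceil\log n\rceil$. Its empirical version $\widetilde f_{jk}$ is computed from $n$ independent observations. The response of rank $i$ goes to slice $\lceil gi/n\rceil$, the weights are the slice frequencies, and each tau is replaced by the average of $s_js_k$ over pairs of observations. The two selection rules are

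$$\widehat I_r=\{(j,k):\widetilde f_{jk}>n^{-r}\},\qquad \widehat I_{\rm top}=\{\text{the }\lceil n/\log n\rceil\text{ pairs with largest }\widetilde f_{jk}\}.$$

Our lower bound concerns a much larger class. A **sliced filter of depth $G$** may use any collection of partitions of the response, cut at sample or population quantiles with levels in $[1/G,1-1/G]$. It scores every pair by the same function of the slice labels and the two feature columns, symmetric in those columns. It keeps the $d$ highest scores and breaks ties at random. The fused filter has depth $G_n$.

### 2.3. Theoretical results

Scores are unchanged by shifting or rescaling $Y$, so we center $Q$ and measure it in units of the noise.

**Condition 1:** $Y=Q+\varepsilon$, where $\mathbb EQ=0$ and $\varepsilon\sim N(0,1)$ is independent of $(X,Q)$. For a fixed $V\ge1$, one of the following holds.

(a) $\mathbb E\exp(Q^2/V)\le2$. The joint law of $(X,Q)$ is otherwise arbitrary.

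(b) $X$ is Gaussian, with correlations at most $1-1/V$ in absolute value, $Q$ is a polynomial in $X$ of degree at most two, and $\operatorname{Var}Y\le V$.

**Condition 2:** $\log p\le n^\eta$ for a fixed $\eta\in(0,1)$.

Case (b) contains the designs of Simulations 1–4 in [6]. Positive constants $c,C$ depend only on $V$ and may change from line to line. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\delta_n=\sqrt{\log(np)/n}$. Auxiliary notation is local to each proof.

For a fixed pair, put $S=s_js_k-\tau$ and

$$K(y,y')=\mathbb E\big[S\,\varphi(y-Q)\,\varphi(y'-Q')\big].$$

This symmetric kernel is the density of the signed measure $B\mapsto\mathbb E[S\,\mathbb 1\{(Y,Y')\in B\}]$. In particular,

$$\iint|K|\le2,\qquad \beta_{jk}=\iint yK(y,y')\,dy\,dy',\qquad \iint_{A\times A}K=\mathbb P(Y\in A)^2(\tau_A-\tau). \tag{3}$$

A partition sees $K$ only through squares along the diagonal. We show that using squares of many sizes, as fusion does, controls $K$ far from the diagonal.

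#### 2.3.1. Lemmas and main theorem

**Lemma 1.** *If $Y$ is continuous and Condition 2 holds, then $\max_{j<k}|\widetilde f_{jk}-f_{jk}|\le CG_n^3\delta_n$ with probability tending to one.*

**Proof.** For a population slice $A$, let $U(A)$ be the U-statistic with kernel $s_js_k\mathbb 1\{Y,Y'\in A\}$. Its mean is $\tau_A/g^2$. Hoeffding's inequality [16] bounds the probability of a deviation larger than $x$ by $2\exp(-\lfloor n/2\rfloor x^2/2)$. So, with probability tending to one, all these statistics and all unconditional sample taus are within $C\delta_n$ of their means.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one every population slice differs from its empirical counterpart by at most $Cn\delta_n$ observations. This changes $U(A)$ by at most $C\delta_n$. An empirical slice has size $n/g+O(1)$, so its contribution to $\widetilde f_{jk}$ has error at most $Cg\delta_n$. There are at most $G_n^2$ slices. ∎

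**Lemma 2.** *Let $H$ be analytic on $|z|<1$ with $|H|\le M$, where $M\ge1$. Let $|z|\le1/16$.*

*(i) If $m\ge1$ and $|H|\le\delta$ at $m+1$ points of $[-1/16,1/16]$ with mutual distances at least $\theta$, then $|H(z)|\le\delta(m\theta)^{-m}+M4^{-m}$.*

*(ii) If $|H|\le\delta$ on $[1/32,1/16]$, then $|H(z)|\le5M\delta^{1/4}$.*

**Proof.** Interpolate $H$ at the $m+1$ points. The absolute values at $z$ of the Lagrange basis polynomials sum to at most

$$\sum_{l=0}^m\frac{8^{-m}}{\theta^m\,l!\,(m-l)!}=\frac1{(4\theta)^m m!}\le(m\theta)^{-m}.$$

Hermite's contour formula bounds the remainder by $\frac{16}{15}(2/15)^{m+1}M\le M4^{-m}$. This proves (i).

Part (ii) is trivial for $\delta>1/128$. Otherwise apply (i) with $m=\lfloor\log_{128}(1/\delta)\rfloor$ and $\theta=1/(32m)$. The resulting bound is at most $5M\delta^{2/7}$. ∎

**Lemma 3.** *Assume Condition 1, and let $G\ge C$. If $f_{jk}(G)\le e^{-G}$, then*

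$$|K|\le e^{-R^2}\quad\text{on }[-R,R]^2, \tag{4}$$

*where $R=c\sqrt{G/\log G}$.*

**Proof.** We have $|\Phi(x+iv)|\le2e^{v^2}$. Therefore the distribution function $F(z)=\mathbb E\Phi(z-Q)$ of $Y$ is entire, and so is

$$D(z,z')=\mathbb E\big[S\,\{\Phi(z'-Q)-\Phi(z-Q)\}\{\Phi(z'-Q')-\Phi(z-Q')\}\big].$$

Moreover $\partial_z\partial_{z'}D=-2K$, and $|D|\le32e^{2v^2}$ when both imaginary parts are at most $v$ in absolute value.

Chebyshev's inequality gives a point $y_0$ with $|y_0|\le C$ and $F'(y_0)\ge c$. Since $F''$ is bounded on the unit disc around $y_0$, the function $F$ has an analytic local inverse $q$ on $|u-u_0|<2\ell$, with values in that disc. Here $u_0=F(y_0)$, and $\ell\in(0,1)$ depends only on $V$. At real points, $q$ is the quantile function. Set

$$E(u,h)=D\big(q(u),q(u+h)\big),\qquad |u-u_0|<\ell,\quad |h|<\ell.$$

This function is analytic and bounded by $C$. By (3), $|E(s/g,1/g)|\le e^{-G}$ whenever $s$ is an integer, $3\le g\le G$, and the point lies in the domain.

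*Interpolation over the position of the slice.* Fix $g\in[G/2,G]$. The interval $|u-u_0|\le\ell/16$ contains $m+1$ multiples of $1/g$, where $m=\lceil\ell G/32\rceil$. Apply Lemma 2(i) in the variable $(u-u_0)/\ell$, for which $m\theta\ge1/32$. We obtain

$$|E(u,1/g)|\le32^me^{-G}+C4^{-m}\le e^{-c_1G}\qquad\text{for complex }|u-u_0|\le\ell/16.$$

*Interpolation over the number of slices.* Fix such a $u$ and consider $z\mapsto E(u,32z/G)$. The points $z=G/(32g)$ lie in $[1/32,1/16]$ and are at least $1/(32G)$ apart. Use $\lceil\alpha G\rceil+1$ of them, where $\alpha\in(0,1/4)$ satisfies $(32/\alpha)^{2\alpha}\le e^{c_1/2}$. Lemma 2(i) gives

$$|E(u,h)|\le e^{-c_2G}\qquad\text{for complex }|u-u_0|\le\ell/16,\quad |h|\le2/G.$$

*Extrapolation.* Let $M(t)$ be the maximum of $|D|$ on the bidisc of radius $t$ around $(y_0,y_0)$. Substituting $u=F(z)$ and $h=F(z')-F(z)$ gives $M(c/G)\le e^{-c_2G}$. Also $M(4R)\le32e^{32R^2}$. By Hadamard's three-circle theorem on complex lines through the center, $\log M(t)$ is convex in $\log t$. For $R=c_3\sqrt{G/\log G}$ and large $G$, it follows that

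$$M(2R)\le32\exp\Big(32R^2-\frac{c_2G}{3\log G}\Big)\le e^{-R^2},$$

provided $c_3$ is small. Cauchy's estimate on unit bidiscs now yields (4). ∎

**Lemma 4.** *Under Condition 1, if (4) holds with $R\ge C$, then $|\beta_{jk}|\le e^{-cR^2}$.*

**Proof.** In case (a), $Y$ is sub-Gaussian, and (3) gives

$$|\beta_{jk}|\le4R^3e^{-R^2}+2\,\mathbb E\big[|Y|\,\mathbb 1\{\max(|Y|,|Y'|)>R\}\big]\le e^{-cR^2}.$$

In case (b), $Y$ may have exponential tails, and this argument gives only $e^{-cR}$. We work instead with $\widehat K(t,t')=\mathbb E[Se^{itY+it'Y'}]$ at frequencies of order $R$.

*Step 1: a formula for $\widehat K$.* After standardizing the features and rotating, there is a standard Gaussian vector $Z$ with

$$X_j=e_1\cdot Z,\qquad X_k=e_2\cdot Z,\qquad Q=\sum_l\Big(\alpha_lZ_l+\frac{\lambda_l}2(Z_l^2-1)\Big).$$

Here $e_1,e_2$ are unit vectors, $\rho_0=e_1\cdot e_2$ satisfies $|\rho_0|\le1-1/V$, and $1+|\alpha|^2+\frac12\sum\lambda_l^2\le V$. The characteristic function of $Y$ is

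$$\psi(t)=e^{-t^2/2}\prod_l(1-it\lambda_l)^{-1/2}\exp\Big(-\frac{it\lambda_l}2-\frac{t^2\alpha_l^2}{2(1-it\lambda_l)}\Big).$$

In particular, $|\psi(t)|\ge e^{-Vt^2/2}$ for real $t$.

Put $\Gamma(t)=\operatorname{diag}\big((1-it\lambda_l)^{-1}\big)$ and $\xi=v_1e_1+v_2e_2$. Gaussian integration gives $\mathbb Ee^{itY+it'Y'+i\xi\cdot(Z-Z')}=\psi(t)\psi(t')\chi(v_1,v_2)$, where

$$\chi=\exp\Big(-\tfrac12\xi^{\top}\{\Gamma(t)+\Gamma(t')\}\xi-\xi^{\top}\{t\Gamma(t)-t'\Gamma(t')\}\alpha\Big).$$

Use $\operatorname{sgn}x=\frac2\pi\int_0^\infty\frac{\sin vx}{v}dv$, whose partial integrals are bounded. For real $t,t'$ we get $\widehat K(t,t')=\psi(t)\psi(t')\{J(t,t')-\tau\}$, with

$$J(t,t')=-\frac1{\pi^2}\int_0^\infty\!\!\int_0^\infty\sum_{\sigma_1,\sigma_2=\pm1}\sigma_1\sigma_2\,\chi(\sigma_1v_1,\sigma_2v_2)\,\frac{dv_1dv_2}{v_1v_2}. \tag{5}$$

*Step 2: analytic extension.* We claim that for $T\ge1$, $\widehat K$ extends analytically to $|t-T|,|t'-T|<T/100$ and is bounded there by $e^{CT^2}$.

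For positive $t,t'$, rescale $(v_1,v_2)$ in (5) by $\sqrt w$, where $w=tt'/(t+t')$. With $z_l(t)=(t^{-1}-i\lambda_l)^{-1}$, the function $\chi$ becomes

$$\exp\Big(-\sum_l\Big[\frac{\xi_l^2}2\,\frac{t'z_l(t)+tz_l(t')}{t+t'}+\sqrt w\,\xi_l\alpha_l\{z_l(t)-z_l(t')\}\Big]\Big).$$

We use this expression for complex $t,t'$. Let $d_l=\operatorname{Re}z_l(T)=|z_l(T)|^2/T$, which lies in $[c/T,T]$. Since $|t^{-1}-T^{-1}|\le1/(99T)$ and $|z_l(T)|\le T$,

$$|z_l(t)-z_l(T)|=|t^{-1}-T^{-1}|\,|z_l(t)|\,|z_l(T)|\le d_l/98.$$

So the fraction multiplying $\xi_l^2/2$ has real part at least $d_l/2$. Put $\|\xi\|_d^2=\sum d_l\xi_l^2$. Since $|w|\le T$,

$$|\chi|\le\exp\big(-\tfrac14\|\xi\|_d^2+T|\alpha|\,\|\xi\|_d\big)\le e^{CT^2-c(v_1^2+v_2^2)/T}.$$

The coefficients of the exponent are $O(T^{3/2})$, so $\partial_1\chi$, $\partial_2\chi$ and $\partial_1\partial_2\chi$ satisfy a bound of the same form. The alternating sum in (5) therefore satisfies it with the extra factor $\min(1,v_1)\min(1,v_2)$. Hence $J$ is analytic and $|J|\le e^{CT^2}$.

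In the same region, $|1-iut\lambda_l|\ge1/2$ for $u\in[0,1]$. Thus $|\log(1-it\lambda_l)+it\lambda_l|\le C|t\lambda_l|^2$ and $|\psi(t)|\le e^{CT^2}$. This proves the claim.

*Step 3: smallness at high frequency.* Let $1\le T\le R$ and $N=\lfloor TR/10^4\rfloor$. Let $U_1,U_2$ be independent, each the average of $N$ independent uniform variables on $[-1,1]$. The function

$$H(z)=\mathbb E\,\widehat K\big(T+zTU_1/100,\ T+zTU_2/100\big)$$

is analytic and bounded by $e^{CT^2}$ on the unit disc. For real $z\in[1/32,1/16]$ and $\theta=zT/(100N)$,

$$H(z)=\iint K(y,y')\,e^{iT(y+y')}\Big(\frac{\sin\theta y}{\theta y}\Big)^N\Big(\frac{\sin\theta y'}{\theta y'}\Big)^Ndy\,dy'.$$

Since $\theta R\ge e$, (3) and (4) give $|H(z)|\le4R^2e^{-R^2}+2e^{-N}\le e^{-cTR}$. Apply Lemma 2(ii) at $z=0$ and divide by $|\psi(T)|^2$:

$$|J(T,T)-\tau|\le e^{CT^2-cTR}. \tag{6}$$

*Step 4: return to frequency zero.* When $t=t'$, the linear term in $\chi$ vanishes. Then (5) depends only on the $2\times2$ matrix with entries $\Gamma_{ab}(t)=e_a^\top\Gamma(t)e_b$. It is analytic on the convex set of symmetric matrices with positive definite real part. For real matrices it is the mean product of the signs of two centered normal variables, namely $\frac2\pi\arcsin$ of their correlation. By analytic continuation, for real $t$,

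$$\sin\Big(\frac\pi2J(t,t)\Big)=\rho(t):=\frac{\Gamma_{12}(t)}{\sqrt{\Gamma_{11}(t)}\sqrt{\Gamma_{22}(t)}},\qquad \sin\frac{\pi\tau}2=\rho_0. \tag{7}$$

Put $W=\Gamma_{12}^2-\rho_0^2\Gamma_{11}\Gamma_{22}$ and $T_0=\kappa R$, where $\kappa>0$ is a small constant. Since $|\Gamma_{aa}|\le1$ on the real line, (6) and (7) give $|W|\le e^{CT_0^2-cT_0R}$ on $[T_0,2T_0]$.

To remove the poles of $W$, let $P(t)=\prod(1-it\lambda_l)$, the product being over $|\lambda_l|>1/(64T_0)$. These eigenvalues satisfy $\sum|\lambda_l|\le64T_0\sum\lambda_l^2\le CT_0$. Hence $P^2W$ is analytic and bounded by $e^{CT_0^2}$ on $|t|<32T_0$. By Lemma 2(ii),

$$|P^2W|\le e^{CT_0^2-cT_0R}\qquad\text{for }|t|\le2T_0,$$

with $c,C$ independent of $\kappa$.

On the disc $|t|\le1/(8\sqrt V)$ we have $|P|\ge e^{-CT_0}$ and $|\Gamma_{aa}-1|\le1/3$. Fixing $\kappa$ small enough, we get $|\rho(t)^2-\rho_0^2|\le\delta^2$ on this disc, with $\delta=e^{-cR^2}$. So $\rho(t)$ is always within $\delta$ of $\rho_0$ or of $-\rho_0$. Since $\rho(0)=\rho_0$, connectedness gives $|\rho(t)-\rho_0|\le3\delta$. Cauchy's estimate then gives $|\rho'(0)|\le C\delta$.

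Finally, differentiating $\widehat K(t,t)$ at zero and using (7) yields $i\beta_{jk}=\rho'(0)/(\pi\sqrt{1-\rho_0^2})$. ∎

**Theorem 1 (Sure screening from interaction strength).** *Under Condition 1 there are $c_0,G_0>0$, depending only on $V$, such that for every pair and every integer $G\ge G_0$,*

$$|\beta_{jk}|>e^{-c_0G/\log G}\quad\Longrightarrow\quad f_{jk}(G)>e^{-G}. \tag{8}$$

*If Condition 2 also holds and $0<r<(1-\eta)/2$, there is $c_*=c_*(V,r)>0$ such that*

$$\mathbb P\Big(\big\{(j,k):|\beta_{jk}|\ge n^{-c_*/\log\log n}\big\}\subseteq\widehat I_r\Big)\to1,$$

*uniformly over these models. If the features are independent, the same holds for $\widehat I_{\rm top}$.*

**Proof.** Lemmas 3 and 4 give (8). Apply it with $G=\lfloor(r/2)\log n\rfloor\le G_n$. For small $c_*$, every pair in the stated set has $f_{jk}\ge f_{jk}(G)>n^{-r/2}$. By Lemma 1, all sampling errors are $o(n^{-r})$ with probability tending to one. This proves the claim for $\widehat I_r$.

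For independent features, $\tau=0$ and the variables $s_js_k$ are orthogonal, with $L^2$ norms at most one. Bessel's inequality, applied to $\mathbb 1\{Y,Y'\in A\}$, gives $\sum_{j<k}(\tau_A/g)^2\le1$ for each slice $A$ of probability $1/g$. Hence $\sum_{j<k}f_{jk}^2\le G_n^4$. On the event of Lemma 1, it follows that $|\widehat I_r|\le4G_n^4n^{2r}<n/\log n$. Therefore $\widehat I_r\subseteq\widehat I_{\rm top}$. ∎

#### 2.3.2. The two-slice filter algorithm

Section 3 shows that an interaction can hide inside the extreme slices. The following variant prevents this by letting the cut point range over the whole sample. It still uses only ranks.

**Algorithm 1.** For each pair $j<k$:

1. For $a=1,\dots,n-1$, split the sample into the set $L$ of the $a$ smallest responses and its complement $U$. Put $u=a/n$.
2. Compute $\widetilde\omega_a=u|\widetilde\tau_L-\widetilde\tau|+(1-u)|\widetilde\tau_U-\widetilde\tau|$, taking the tau of a singleton to be zero.
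3. Return $\widetilde t_{jk}=\max_a\widetilde\omega_a/\sqrt{u(1-u)}$.

Call a pair *null* if one of its features is independent of the vector formed by the other feature and $Y$.

**Theorem 2.** *Let $Y$ be continuous and centered, with $\mathbb Ee^{|Y|/V}\le2$, and assume Condition 2. There are $C_1,C_2$ such that, with probability tending to one, the rule $\widetilde t_{jk}>C_1\delta_n$ keeps every pair with $|\beta_{jk}|\ge C_2\delta_n$ and rejects every null pair.*

Condition 1 implies the assumption on $Y$, with a larger $V$.

**Proof.** For two sets $A,B$ of observations, let $\Sigma(A,B)$ be the sum of $s_js_k-\widetilde\tau$ over ordered pairs of distinct observations in $A\times B$, divided by $n(n-1)$. The sum over all pairs is zero, so

$$|\Sigma(L,L\cup U)|=\tfrac12|\Sigma(L,L)-\Sigma(U,U)|\le\tfrac12\widetilde\omega_a.$$

Let $\widetilde\beta_{jk}$ be the average of $(s_js_k-\widetilde\tau)Y$ over ordered pairs of distinct observations. Let $\widetilde F$ be the empirical distribution function of $Y$, and let $M_4=n^{-1}\sum Y_i^4$. Summation by parts and the bound $\widetilde F(y)(1-\widetilde F(y))\le\min(1,M_4/y^4)$ give

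$$|\widetilde\beta_{jk}|\le\tfrac12\widetilde t_{jk}\int\sqrt{\widetilde F(1-\widetilde F)}\,dy\le2M_4^{1/4}\,\widetilde t_{jk}.$$

Now $\widetilde\beta_{jk}+\widetilde\tau\,\overline Y$ is a U-statistic with sub-exponential kernel $s_js_k(Y+Y')/2$ and mean $\beta_{jk}$. Bernstein's inequality applies through Hoeffding's representation as an average of means of independent terms [16]. With probability tending to one, $\max|\widetilde\beta_{jk}-\beta_{jk}|\le C\delta_n$ and $M_4\le C$. On this event, $\widetilde t_{jk}\ge c|\beta_{jk}|-C\delta_n$ for all pairs.

Suppose next that $X_k$ is independent of $(X_j,Y)$, and condition on column $j$ and the responses. By symmetry we may take $u\le1/2$. Both $u(\widetilde\tau_L-\widetilde\tau)$ and $\widetilde\tau_U-\widetilde\tau$ have mean zero. Changing one entry of column $k$ changes each by $O(1/n)$ if the entry is in $L$, and by $O(u/n)$ if it is in $U$. The squares of these bounds sum to $O(u/n)$.

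The bounded differences inequality gives $\widetilde\omega_a\le C\sqrt u\,\delta_n$ outside an event of probability $(np)^{-3}$. A union bound over pairs and cut points completes the proof. ∎

### 2.4. Test scenarios

We test the limits of Theorem 1 on three families of models. The first two use the following identity. If $Z,Z'$ are independent standard normal variables and $H$ is entire, rotation invariance and the mean value property give

$$\mathbb E\,H\big(y+\sigma(Z'+iZ)\big)=H(y), \tag{9}$$

whenever the expectation converges absolutely.

#### 2.4.1. Scenario 1: five active features

Fix an integer $m\ge1$ and put $b=8^{-m-1}$. Let $\varphi_2$ be the $N(0,2)$ density, and define

$$P_m(x)=\frac{\mathbb E(2x+i\sqrt2Z)^{2m}}{2^m(2m-1)!!},\qquad \nu=2bP_m\varphi,\qquad h_m(y)=\frac{y^{2m}\varphi_2(y)}{2^m(2m-1)!!}.$$

The function $\nu$ is real and even, and $h_m$ is a probability density. By (9),

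$$(\nu*\varphi)(y)=2b\,\varphi_2(y)\,\mathbb EP_m\big(y/2+Z'/\sqrt2\big)=2b\,h_m(y). \tag{10}$$

In particular, $\int\nu=2b$. The inequality $t^m\le m!e^t$ gives $\mathbb E(4x^2+2Z^2)^m\le\frac2{\sqrt3}16^mm!\,e^{x^2/4}$. Since $(2m-1)!!\ge m!$, it follows that $|\nu|\le\varphi_2/2$. Hence

$$w_-=\varphi_2,\qquad w_+=\frac{(1-b)\varphi_2+\nu}{1+b}$$

are symmetric probability densities bounded by $2\varphi_2$.

Let $W_\pm$ have densities $w_\pm$, and let $U_\pm$ be uniform on $[-(1\pm b),1\pm b]$. Set $X_4=W_++U_-$ and $X_5=W_-+U_+$. All other features are uniform signs. These ingredients and $\varepsilon\sim N(0,1)$ are mutually independent. The response is

$$Y=bX_1X_2+X_2X_3+\tfrac12(X_1+X_3)X_4+\tfrac12(X_1-X_3)X_5+\varepsilon.$$

This is a model of the form (1). It satisfies Condition 1(a) with an absolute constant $V_0$, and $\beta_{12}=b/4$.

#### 2.4.2. Scenario 2: a single partition

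Fix $g\ge2$. Let $Q\sim N(0,8)$ and $Y=Q+\varepsilon$, and put $U(z)=\Phi(z/3)-\frac12$. Define

$$P_1(u)=u,\qquad P_2(u)=u^2-\tfrac1{12},\qquad P_3(u)=u^3-\Big(\frac1{12}+\frac1{6g^2}\Big)u,$$

$$\psi_a(x)=\mathbb E\,P_a\Big(U\big(\tfrac98x+i\sqrt{9/8}\,Z\big)\Big),\qquad a=1,2,3.$$

The integrands are bounded by $Ce^{3Z^2/8}$. So the $\psi_a$, which are real by symmetry, are bounded by an absolute constant. For a small absolute $\theta>0$, draw two signs, independently of $\varepsilon$, with

$$\mathbb P(\xi_1=x_1,\xi_2=x_2\mid Q)=\tfrac14\big\{1+\theta x_1\psi_1(Q)+\theta x_2\psi_2(Q)+\theta^2x_1x_2\psi_3(Q)\big\}.$$

Obtain $X_1,X_2$ by adding independent uniform variables on $(-1,1)$ to $\xi_1,\xi_2$. Condition 1(a) holds with an absolute constant. This scenario uses the generality of that condition: $Q$ is not a polynomial in the features.

#### 2.4.3. Scenario 3: independent normal features

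Let $N\ge2$, $\theta_l=(l-\frac12)\pi/N$ and $\lambda_l=N^{-1/2}\cos\theta_l$, so that $\sum_{l=1}^N\lambda_l^2=\frac12$. Take independent standard normal variables $X_1,X_2,Z_{l,\pm},Z'_{l,\pm},\varepsilon$. For real numbers $b$, $\mu$ and $|v_l|\le\mu$, chosen in Section 3.3, put

$$Y=bX_1X_2+\sum_{l=1}^N\sum_\pm\Big[\lambda_lZ_{l,\pm}Z'_{l,\pm}+\sqrt{\frac{\mu\pm v_l}{2N}}\,\big(X_1Z_{l,\pm}\pm X_2Z'_{l,\pm}\big)\Big]+\varepsilon.$$

This is a model of the form (1) with $4N+2$ features and $\operatorname{Var}Y=2+b^2+2\mu$.

## 3. Results and discussion

In this section constants are absolute, and $Y^w$ denotes $Y$ clipped to $[-w,w]$.

### 3.1. Results of scenario 1

**Theorem 3 (Lower bound for all sliced filters).** *There are constants $C,L_0$ with the following property. Let $p\ge6$, $G\ge3$ and $L=\log n/\log G\ge L_0$. In Scenario 1 with $m=\lceil6\log n/\log L\rceil$,*

$$\beta_{12}\ge n^{-C/\log L},$$

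*and every sliced filter of depth $G$ that keeps $d$ pairs retains $(1,2)$ with probability at most $d\big/\binom{p-3}2+o(1)$ as $n\to\infty$.*

**Proof.** The bound on $\beta_{12}$ follows from $b=8^{-m-1}$.

Condition on $(X_1,X_2)$ and write $\xi=X_1X_2$. The two cases $X_3=\pm X_1$ are equally likely, and $X_4,X_5$ are symmetric. So the conditional distribution function of $Y$ is

$$F_\xi(y)=\tfrac12\mathbb P\big(X_4+\varepsilon\le y-(1+b)\xi\big)+\tfrac12\mathbb P\big(X_5+\varepsilon\le y+(1-b)\xi\big).$$

Write $p_W$ for the density of a variable $W$. Since $(1+b)w_+-(1-b)w_-=\nu$, equation (10) gives

$$\begin{aligned}\Delta(y):=F_{-1}(y)-F_1(y)&=(1+b)\,p_{X_4+U_++\varepsilon}(y)-(1-b)\,p_{X_5+U_-+\varepsilon}(y)\\&=2b\,\mathbb E\,h_m(y-U_+-U_-).\end{aligned} \tag{11}$$

Because $Y$ is sub-Gaussian, we can choose $w=C\sqrt{\log G}\ge2$ with $\mathbb P(|Y|\ge w)\le1/(4G)$. Since $|U_++U_-|\le2$, the formula for $h_m$ shows that, on $[-w,w]$,

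$$|\Delta|+|\Delta'|\le\Big(\frac{C\log G}m\Big)^m\le\Big(\frac{C\log L}{L}\Big)^m\le L^{-m/2}\le n^{-3},$$

if $L_0$ is large. The two conditional laws of $Y^w$ are therefore within total variation distance

$$|\Delta(-w)|+|\Delta(w)|+\int_{-w}^w|\Delta'|\le n^{-2}$$

for large $n$.

It follows that the sample of $(X_1,X_2,X_6,\dots,X_p,Y^w)$ is within total variation distance $1/n$ of one whose $p-3$ feature columns are i.i.d. and independent of the clipped responses. Run the filter on the latter sample. By symmetry, each pair is among the $d$ best of these $\binom{p-3}2$ pairs with probability at most $d/\binom{p-3}2$. Adding the remaining pairs can only lower its rank.

Finally, $n/G\ge\sqrt n$. With probability tending to one, fewer than $n/(2G)$ responses lie outside $(-w,w)$. All permitted cut points then lie in $(-w,w)$, and clipping changes no slice label. ∎

Take $G=G_n$, $p\ge n$ and $d=\lceil n/\log n\rceil$. Then $\log L\sim\log\log n$, and the pair is lost with probability tending to one. Consider all models (1) with independent features that satisfy Conditions 1(a) and 2 with $V\ge V_0$. By Theorems 1 and 3, **the smallest strength that guarantees sure screening over this class is $n^{-\Theta(1/\log\log n)}$, both for the fused filter and for the best sliced filter of the same depth.**

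Theorem 3 also shows that no depth $G=n^{o(1)}$ gives a guarantee at strength $n^{-r}$, for any fixed $r>0$. In the same models, Algorithm 1 keeps $(1,2)$ and rejects every pair containing an inactive feature.

**Remark 1.** Ties play no role. Adding independent uniform noise of size $n^{-3}$ to each sign makes all features continuous. This moves $Q$ by $O(n^{-3})$ in mean absolute value. Because $\varepsilon$ is Gaussian, the total variation bound per observation increases by only $O(n^{-3})$.

**Remark 2.** The Gaussian noise assumption in Theorem 1 cannot simply be dropped. Let $|\varepsilon|\le1$, $b=1/(4G)$ and $W_-=0$. Let $W_+=\pm10$ with probability $b/(1+b)$ each, and $W_+=0$ otherwise. The first line of (11) gives $\Delta=0$ on $(-7,7)$, while $\mathbb P(|Y|>3)\le b$. So $(X_1,X_2)$ is exactly independent of $Y^4$, and the fused filter misses a coefficient of order $1/\log n$.

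### 3.2. Results of scenario 2

**Theorem 4 (Fusion is necessary).** *For every $g\ge2$, the features $X_1,X_2$ of Scenario 2 are independent and continuous, $\beta_{12}\ge c>0$, and $\omega_{12}(g)=0$.*

**Proof.** Given $Y=y$, the variable $Q$ is $N(8y/9,8/9)$. By (9), $\mathbb E[\psi_a(Q)\mid Y]=P_a(U(Y))$. The variable $U(Y)$ is uniform on $(-\frac12,\frac12)$, and each $P_a$ has mean zero on this interval. Hence $X_1,X_2$ are independent and uniform on $(-2,2)$, and $\tau=0$.

A slice corresponds to an interval of values of $U(Y)$ with length $1/g$ and some midpoint $u$. The averages of $P_1,P_2,P_3$ over it are

$$u,\qquad u^2+\frac1{12g^2}-\frac1{12},\qquad u\Big(u^2+\frac1{12g^2}-\frac1{12}\Big).$$

The third is the product of the first two. So $X_1,X_2$ are also independent within every slice, and $\omega_{12}(g)=0$.

Since $\mathbb E[s_a\mid X_a]=X_a/2$, we have $\beta_{12}=\frac14\theta^2\,\mathbb E[P_3(U(Y))Y]$. Gaussian integration by parts, together with $\mathbb E\{\Phi(Z/\sqrt2)-\frac12\}^2=\frac1{2\pi}\arcsin\frac13$, gives

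$$\beta_{12}=\frac{3\theta^2}{8\sqrt\pi}\Big(\frac3{2\pi}\arcsin\frac13-\frac1{12}-\frac1{6g^2}\Big)\ge\frac{3\theta^2}{8\sqrt\pi}\Big(\frac1{2\pi}-\frac18\Big)>0.\qquad∎$$

Thus each number of slices has a blind spot of constant strength. By (8), one fixed finite fusion gives all of these models a score bounded away from zero.

### 3.3. Results of scenario 3

Scenario 1 uses a specially chosen feature distribution. We now rule out a polynomial guarantee for the standard Gaussian design as well. The difficulty is that several nonlinear terms must be hidden at once, and the next lemma does this.

Let $N\to\infty$. Let $L$ be the least odd integer above $(\log N)^{0.22}$, and set

$$m=\lceil N/\log N\rceil,\qquad d=8m,\qquad \Omega^2=N(\log N)^{-0.9}.$$

Then $d\log L=o(\Omega^2)$ and $L^2\Omega=o(\sqrt N)$. We link three variables $t,\zeta,s$ by

$$t=\frac{2\sqrt N\,\zeta}{1-\zeta^2},\qquad s=\sqrt N\,\zeta,$$

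and define

$$\psi_0(t)=e^{-t^2/2}\prod_{l=1}^N(1+t^2\lambda_l^2)^{-1},\qquad W(s)=\psi_0(t)\,\frac{dt}{ds}\,(1-\zeta^4)^{-2m}.$$

For small complex $\zeta$, expanding the logarithms gives $\log(W/2)=-4s^2+O\big((|\zeta|^2+N^{-1})|s|^2\big)$. Fix $\zeta_0\le1/4$ so that this error is at most $|s|^2$ when $|\zeta|\le2\zeta_0$ and $N$ is large. In that region $W$ is even and analytic, and for real $x,v$,

$$|W(x+iv)|\le2e^{-3x^2+5v^2},\qquad W(x)\ge2e^{-5x^2}. \tag{12}$$

Let $I=[-\zeta_0\sqrt N,\zeta_0\sqrt N]$.

**Lemma 5.** *For large $N$ there is an even entire function $h$, real on the real line, such that $h(0)=1$, $\max_{|s|\le2\sqrt N}|h(s)|\le e^{o(N/L)}$, and*

$$\int_Iq\,h^j\,W\,ds=0$$

*for every polynomial $q$ of degree at most $d$ and every odd $j$ with $1\le j\le L$.*

**Proof.** Let $\mathcal P$ be the space of real even polynomials of degree at most $d$, with the norm of $L^2(I,W)$. Let $q\in\mathcal P$ with $\|q\|\le1$. By (12), $\int_{-\sqrt d}^{\sqrt d}q^2\le e^{5d}$. Expanding $q$ in Legendre polynomials on this interval gives

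$$|q(s)|\le C^d(1+|s|/\sqrt d)^d\le C^de^{\sqrt d\,|s|}\qquad(s\in\mathbb C). \tag{13}$$

For real $x$ and $u\ge2$ we have $(1+|x|/\sqrt d)^{ud}\le(2u)^{ud/2}e^{x^2/2}$. Therefore

$$\|q\|_{L^u(I,W)}\le(Cu)^d. \tag{14}$$

For $q_1,q_2$ in the unit ball of $\mathcal P$ and any integer $k\ne0$,

$$\Big|\int_Iq_1q_2\,e^{ik\Omega s}\,W\,ds\Big|\le e^{-\Omega^2/25}. \tag{15}$$

To see this, move the contour to $\operatorname{Im}s=\operatorname{sgn}(k)\,\Omega/10$. By (12) and (13), the horizontal part is at most $e^{-\Omega^2/20+o(\Omega^2)}$, and the vertical parts are at most $e^{-cN}$.

We look for $h$ of the form

$$h(s)=\cos\Omega s+\delta(s),\qquad \delta(s)=\sin(\Omega s)\sum_{k\le L,\ k\text{ odd}}p_k(s)\sin k\Omega s,$$

with $p_k\in\mathcal P$ and $\|p_k\|\le e^{-\Omega^2/50}$. Every such $h$ is even and has $h(0)=1$. By (13), it is bounded by $e^{CL\Omega\sqrt N}=e^{o(N/L)}$ on $|s|\le2\sqrt N$.

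For odd $j\le L$, the Chebyshev polynomial $T_j$ satisfies, on $I$,

$$T_j(h)=\cos j\Omega s+j\sin(j\Omega s)\sum_kp_k\sin k\Omega s+O\big(C^L(\delta^2+|\delta|^L)\big).$$

Let $\Psi_j(p)$ be the orthogonal projection of $\frac2jT_j(h)$ onto $\mathcal P$. In the first two terms, the only contribution without a factor $e^{ik\Omega s}$, $k\neq0$, is $p_j$. Bound the other contributions by (15), and the remainder by (14). This gives

$$\|\Psi_j(p)-p_j\|\le e^{-\Omega^2/25+o(\Omega^2)}\le e^{-\Omega^2/50}.$$

So the continuous map $p\mapsto p-\Psi(p)$ sends a product of closed balls into itself. Brouwer's theorem gives $p$ with $\Psi(p)=0$.

The $T_j$ with odd $j\le L$ span the odd polynomials of degree at most $L$. This proves the identities for even $q$. For odd $q$ they hold by parity. ∎

**Theorem 5 (No polynomial guarantee for normal features).** *For large $n$, the parameters of Scenario 3 can be chosen so that $N=O(\log n)$, $\operatorname{Var}Y\le3$, and*

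$$b_{12}\ge n^{-(\log\log n)^{-1/5}},\qquad f_{12}\le1/n.$$

*Consequently $\mathbb P\big((1,2)\in\widehat I_r\big)\to0$ for every $r<1/2$.*

**Proof.** *Step 1: the conditional law.* For independent standard normal $Z,Z'$,

$$\mathbb Ee^{it(\lambda ZZ'+\alpha Z+\alpha'Z')}=(1+t^2\lambda^2)^{-1/2}\exp\Big(-\frac{t^2(\alpha^2+\alpha'^2+2it\lambda\alpha\alpha')}{2(1+t^2\lambda^2)}\Big).$$

Given $(X_1,X_2)=x$, the characteristic function of $Y$ is therefore $\psi_0(t)\exp\{-|x|^2A(t)+ix_1x_2tB(t)\}$, where

$$A(t)=\frac{\mu t^2}{2N}\sum_l\frac1{1+t^2\lambda_l^2},\qquad B(t)=b-\frac tN\sum_l\frac{v_l\,t\lambda_l}{1+t^2\lambda_l^2}.$$

By Fourier inversion, the conditional distribution functions at $(x_1,x_2)$ and $(-x_1,x_2)$ differ by

$$\Delta_x(y)=-\frac1\pi\int e^{-ity}\,\psi_0(t)\,e^{-|x|^2A(t)}\,\frac{\sin(x_1x_2tB(t))}t\,dt. \tag{16}$$

*Step 2: choice of coefficients.* Put $\mu=e^{-N/L}$ and $b=\mu^2$. With $h$ from Lemma 5, expand the odd entire function

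$$\frac{b(1+\zeta^2)\{1-h(\sqrt N\zeta)\}}{2\sqrt N\,\zeta}=\sum_{k\text{ odd}}u_k\zeta^k.$$

It is bounded by $\mu$ on $|\zeta|=2$, so $|u_k|\le\mu2^{-k}$. Set

$$v_l=\sum_{k<N,\ k\text{ odd}}(-1)^{(k-1)/2}u_k\cos k\theta_l.$$

Then $|v_l|\le\mu$, as required. The Poisson kernel expansion gives

$$\frac1{1-it\lambda_l}=\frac{1-\zeta^2}{1+\zeta^2}\Big(1+2\sum_{k\ge1}(i\zeta)^k\cos k\theta_l\Big).$$

Take real and imaginary parts, and use $\sum_l\cos k\theta_l=0$ for $0<k<2N$. For real $|\zeta|\le\zeta_0$ we obtain $A=A_0+O(e^{-N})$ and $B=B_0+O(e^{-N})$, where

$$A_0=\frac{2\mu s^2}{1-\zeta^4},\qquad B_0=b\,h(s).$$

*Step 3: cancellation.* Let $|x|^2\le N$ and $|y|\le w:=N^{1/3}$. In (16) and in its derivative with respect to $y$, make four successive changes.

1. Discard the range $|\zeta|>\zeta_0$. The factor $e^{-t^2/2}$ makes the error at most $e^{-cN}$.
2. Replace $A,B$ by $A_0,B_0$. The error is at most $e^{-cN}$.
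3. Expand $e^{-|x|^2A_0}\sin(x_1x_2tB_0)$ to total degree $L$ in its two arguments. These arguments, and $x_1x_2B_0$, are at most $N^3\mu$ in absolute value. After division by $t$, the error is $O((2N^3\mu)^{L+1})\le e^{-cN}$ and the retained part is bounded by one.
4. Replace $e^{-ity}$ by its Taylor polynomial of degree $m-1$. The error is at most $(Cw/\sqrt m)^m\le e^{-cN}$.

What remains is a linear combination of integrals

$$\int_{|\zeta|\le\zeta_0}t^aA_0^k\,h^j\,\psi_0\,dt,\qquad a,k\ge0,\quad a+k\le2m,\quad j\le L\text{ odd}.$$

Each $t^aA_0^k(1-\zeta^4)^{2m}$ is a polynomial in $s$ of degree at most $8m=d$. By Lemma 5, all these integrals vanish. Thus $|\Delta_x|+|\Delta_x'|\le e^{-cN}$ on $[-w,w]$.

*Step 4: the score.* We have $\mathbb P(X_1^2+X_2^2>N)=e^{-N/2}$. So the laws of $(X_1,X_2,Y^w)$ and $(-X_1,X_2,Y^w)$ are within total variation distance $e^{-cN}$.

Take $N=\lceil C_3\log n\rceil$ with $C_3\ge1$ large. Since $Y$ is a Gaussian quadratic polynomial of bounded variance, $\mathbb E[|Y|^4]\le C$. Hence $\mathbb P(|Y|\ge w)\le CN^{-4/3}<1/G_n$, and every population slice is determined by $Y^w$.

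Reversing the sign of $X_1$ in both copies reverses $s_1s_2$. So for each slice $A_{g,s}$ we have $|\tau_{A_{g,s}}|/g^2\le Ce^{-cN}$, while $\tau=0$. It follows that $f_{12}\le CG_n^3e^{-cN}\le1/n$ for large $C_3$.

Finally, $b=e^{-2N/L}$ exceeds $n^{-(\log\log n)^{-1/5}}$ for large $n$, because $0.22>1/5$. Lemma 1, applied to this pair alone, gives the last assertion. ∎

## 4. Conclusion

We have replaced the score assumption behind the fused interaction filter by a condition on interaction strength, which for independent features is a condition on the regression coefficient. With Gaussian noise and a sub-Gaussian signal, the resolution is $n^{-\Theta(1/\log\log n)}$. Fusion makes this guarantee possible, and no sliced filter of the same depth improves its order. The loss comes from the extreme slices, since a rank filter that scans all cut points reaches $\sqrt{\log(np)/n}$.

These are asymptotic worst-case results, and we have not optimized the constants. Two questions remain open. For independent normal features, Theorems 1 and 5 place the resolution between $n^{-(\log\log n)^{-1/5}}$ and $n^{-c/\log\log n}$, and we do not know the exact power of $\log\log n$. We also do not know whether the blind spot of Theorem 4 can occur within model (1) itself.
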